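# A Short Proof of the Lyapunov Cost Bound for Storage Operation in a Power Network

Claude

*Autonomous unpublished manuscript*

***Abstract*—Lakshminarayana, Xu, Poor and Quek introduced LOPN, an online algorithm for operating storage devices in a DC power network. Their main theorem bounds its average generation cost under i.i.d. demand and renewable generation. The excess over the optimum vanishes as the storage capacities grow, provided that their ratios tend to one and the other data stay fixed. We give a self-contained proof of this theorem that consists of two telescoping sums and a one-slot inequality. It needs no auxiliary algorithm, relaxed problem or stationary randomized policy. One more telescoping sum extends the cost bound to finite irreducible aperiodic Markov chains. The proof also avoids the feasibility lemma of the original paper, to which we give a counterexample. If the network always has a margin for small storage actions, and the devices are large enough and start half full, a different choice of parameters is feasible and has a gap inversely proportional to the smallest capacity.**

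***Index terms*—** Energy storage, DC power flow, Lyapunov optimization, weak duality

## I. Introduction

Wind and solar plants do not produce on demand. Storage lets a system operator move their output to the hours in which conventional generation is most expensive. When several devices share a transmission network, their decisions are coupled across buses as well as over time, and dynamic programming soon becomes impractical.

Lyapunov optimization [2] replaces the dynamic program by one static problem per time slot. It has been applied to a single battery in [3] and to networked storage in [4]. We consider the LOPN algorithm of Lakshminarayana, Xu, Poor and Quek [1], whose model includes generator limits, line limits and conversion losses. The main result of that paper [1, Theorem 1] bounds the average cost of LOPN under i.i.d. inputs by the optimal cost plus $\tilde C/V$, where the weight $V$ grows with the storage capacity.

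The proof in [1] has two substantial parts. The first compares the decisions of LOPN with those of an auxiliary algorithm, through a feasibility lemma and two further lemmas. The second compares the auxiliary algorithm with an optimal stationary randomized policy for a relaxed problem. The existence of that policy is attributed to Carathéodory's theorem, without details. The standard general analyses also contain this second part. Neely's streamlined account [5, Sec. II] quotes from [2] the equivalence of the stochastic problem with a static convex program. Huang and Neely [6] work with a dual function, which they bound through convexification and strong duality.

Closest to our argument are the analyses of stochastic dual descent by Ribeiro [7] and by Balseiro, Lu and Mirrokni [8]. The latter treat finite-horizon allocation of resources that cannot be replenished, and compare their algorithm with the hindsight optimum by weak duality. We carry that comparison over to storage. We also use Neely's observation that a drift argument tolerates a bounded error in each minimization, known as a $C$-additive approximation [2].

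### A. Summary of Results

Our main contribution is a short proof of [1, Theorem 1]. The techniques are the known ones credited above. We show that they remove both parts of the original argument.

- The penalty terms of LOPN total at most $N\max(\alpha,\beta)$, where $N$ is the number of buses and $\alpha,\beta$ are the penalty weights. This amount is $o(V)$ in the regime of the theorem. We can therefore pay it in every slot, without examining which action LOPN selects.
- The net energy stored by any feasible policy is bounded. Hence its value at any fixed price vanishes in a time average. This replaces the relaxed problem and the stationary randomized policy.

The proof allows dependence across buses, and it allows the competing policy to know the future. It extends to finite irreducible aperiodic Markov inputs, which gives the cost bound of [1, Theorem 2].

Theorem 1 of [1] concerns cost. The separate claim that LOPN respects the storage limits [1, Lemma 1] is false in general, as we show by an example, so it matters that our proof does not use it. We also give parameters that ensure feasibility for large, initially half-full devices, under an additional margin assumption on the network.

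Section II sets out the model and Section III states the main theorem. Section IV treats feasibility, and Section V concludes. The whole proof of the main theorem is in Appendix A.

## II. System Model and Problem Formulation

We use the model of [1], with buses $i=1,\dots,N$, a set of lines $\mathcal L$, and time slots $t=0,1,\dots$. Bold letters denote vectors indexed by the buses, and $\|\cdot\|$ is the Euclidean norm.

*A. Energy Supply and Demand:* In slot $t$, bus $i$ has renewable generation $X_i[t]$ and demand $L_i[t]$. We call the random vector $\omega[t]=(\mathbf X[t],\mathbf L[t])$ the *state*. The conventional generation satisfies
$$G_i^{\min}\le G_i\le G_i^{\max}. \tag{1}$$

*B. Energy Storage:* The device at bus $i$ draws an amount $Y_i$ from the network, where
$$-Y_{i,\rm dis}^{\max}\le Y_i\le Y_{i,\rm ch}^{\max}. \tag{2}$$
An *action* is a pair $a=(\mathbf G,\mathbf Y)$. Given efficiencies $\eta_{i,\rm ch},\eta_{i,\rm dis}\in(0,1]$, the storage levels evolve from a fixed $\mathbf E[0]$ by
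$$\mathbf E[t+1]=\mathbf E[t]+\mathbf Z(a[t]),\qquad Z_i(a)=\eta_{i,\rm ch}\max(Y_i,0)+\frac{\min(Y_i,0)}{\eta_{i,\rm dis}}. \tag{3}$$
The storage limits are
$$0\le E_i[t]\le E_i^{\max}. \tag{4}$$
A bus without storage has zero capacity and zero rate limits.

*C. Power Network Model:* Let $\mathcal A(\omega)$ be the set of actions satisfying (1) and (2) for which there are renewable injections $H_i\in[0,X_i]$, angles $\theta_i$ and flows $P_{i,j}$ with
$$\begin{aligned}
&P_{i,j}=B_{i,j}(\theta_i-\theta_j),\quad |P_{i,j}|\le P_{i,j}^{\max}, && (i,j)\in\mathcal L,\\
&L_i-H_i-G_i+Y_i+\textstyle\sum_{j\ne i}P_{i,j}=0, && i=1,\dots,N.
\end{aligned} \tag{5}$$
As in [1], every state admits a dispatch with $\mathbf Y=0$, so $\mathcal A(\omega)$ is nonempty. The constraints are linear and $a$ lies in a fixed box. Thus $\mathcal A(\cdot)$ has a closed graph and uniformly bounded values. In particular, the minimum of a continuous function over $\mathcal A(\omega)$ is attained, and is lower semicontinuous (hence measurable) in $\omega$ and any other parameters.

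*D. Cost Model and Problem Formulation:* An action costs $c(a)=\sum_i(p_iG_i+q_iG_i^2)$. A *feasible policy* is a random sequence of actions $a[t]\in\mathcal A(\omega[t])$ whose storage levels satisfy (4) for all $t$. The optimal cost is
$$\overline{f_{\min}}=\inf_{\text{feasible policies}}\ \liminf_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E[c(a[t])]. \tag{6}$$
Requiring policies to be causal, or the limit to exist, can only increase this value. Our upper bounds therefore hold under those conventions too.

## III. Lyapunov Optimization for Power Networks

Fix a reference level $\boldsymbol\gamma\in\mathbb R^N$, penalties $\alpha,\beta\ge0$ and a weight $V>0$. Hats mark the actions and storage levels of the algorithm, and $\mathbf Q[t]=\widehat{\mathbf E}[t]-\boldsymbol\gamma$. In slot $t$, **LOPN** [1, Eq. (17)] chooses an action $\hat a[t]$ that solves
$$\begin{aligned}
\min_{a\in\mathcal A(\omega[t])}\quad &\mathbf Q[t]\cdot\mathbf Z(a)+Vc(a)\\
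&+\sum_{i=1}^N\Big(\alpha\,\mathbb 1_{\widehat E_i[t]+Z_i(a)>E_i^{\max}}+\beta\,\mathbb 1_{\widehat E_i[t]+Z_i(a)<0}\Big),
\end{aligned} \tag{7}$$
and updates its levels by (3). The objective is lower semicontinuous, so a minimizer exists. Ties may be broken by any measurable rule based on the states observed so far. The limits (4) enter only through the penalties.

The parameters chosen in [1] are
$$\begin{aligned}
\gamma_i&=E^{\sup}, & \alpha&=(E^{\sup}-E^{\inf}+\eta_{\rm ch}^{\sup}Y_{\rm ch}^{\sup})\,\eta_{\rm ch}^{\sup}Y_{\rm ch}^{\sup},\\
V&=\frac{E^{\sup}-Y_{\rm dis}^{\sup}/\eta_{\rm dis}^{\inf}}{p_{\max}+q_{\max}Y_{\rm dis}^{\sup}},\quad & \beta&=\frac{Y_{\rm dis}^{\sup}\min(Y_{\rm ch}^{\sup},Y_{\rm dis}^{\sup})}{(\eta_{\rm dis}^{\inf})^2}.
\end{aligned} \tag{8}$$
Here $p_{\max}=\max_ip_i$ and $q_{\max}=\max_iq_i$, and the numerator and denominator of $V$ are taken to be positive. The superscripts sup and inf denote the largest and smallest capacity, rate limit or efficiency among buses with storage. (In [1], $Y_{\rm ch}^{\sup}$ is printed as a minimum. Our proof covers either reading.)

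Define
$$R=\Big(\sum_{i=1}^N\max\big(\eta_{i,\rm ch}Y_{i,\rm ch}^{\max},\,Y_{i,\rm dis}^{\max}/\eta_{i,\rm dis}\big)^2\Big)^{1/2},\qquad \tilde C=\frac{R^2}{2}+N\max(\alpha,\beta). \tag{9}$$
By (2), every admissible action satisfies $\|\mathbf Z(a)\|\le R$.

**Theorem 1.** *Let the states $\omega[t]$ be i.i.d. over time. For any $\boldsymbol\gamma$, any $\alpha,\beta\ge0$ and any $V>0$, the algorithm (7) satisfies*
$$\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E[c(\hat a[t])]\le\overline{f_{\min}}+\frac{\tilde C}{V}. \tag{10}$$
*With the parameters (8), and all data other than the capacities fixed, $\tilde C/V\to0$ whenever $E^{\sup}\to\infty$ and $E^{\inf}/E^{\sup}\to1$.*

The proof is given in Appendix A.

**Remark III.1.** Theorem 1 contains both assertions of [1, Theorem 1], without its assumption of independence across buses. We use an upper limit so as not to presuppose that the time average converges. The constant $\tilde C$ does not depend on time or on the distribution of the states. Like the constant in [1, Eq. (68)], it depends on the capacities through $\alpha$. □

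## IV. Feasibility of the Storage Levels

Nothing in this section is needed for Theorem 1.

### A. A Counterexample for the Original Parameters

Lemma 1 of [1], repeated as part 1 of [1, Theorem 2], asserts that the parameters (8) enforce (4). This can fail when the marginal generation cost exceeds the denominator of $V$.

Take one bus with $X[t]=0$, $L[t]=3$, $0\le G\le4$ and cost $G+G^2$. Let both efficiencies and both rate limits equal $1$, and let the capacity be any $S\ge3$. Then $G=3+Y$, and (8) gives $\alpha=\beta=1$ and $V=(S-1)/2$. At a level $E\in[0,S]$, the first line of (7) has derivative
$$E-S+V(7+2Y)\ \ge\ (3S-5)/2\ \ge\ 2$$
with respect to $Y\in[-1,1]$.

The choice $Y=-\min(1,E)$ incurs no penalty, so it beats every larger $Y$. The level therefore becomes zero or negative after finitely many slots. At $E=0$, the choice $Y=-1$ saves at least $2$ relative to every $Y\ge0$ and pays a penalty of only $1$. Hence LOPN reaches a negative level from every initial level in $[0,S]$.

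### B. A Feasible Choice of Parameters

The freedom to choose the parameters in Theorem 1 gives a remedy. We say that the network has *margin* $\epsilon>0$ if, for every state $\omega$ and every vector $\mathbf z$ of norm $\epsilon$ supported on the buses with storage, some $a\in\mathcal A(\omega)$ has $\mathbf Z(a)=\mathbf z$. This assumption is not made in [1]. Let $\Gamma>0$ bound the difference in cost between any two actions satisfying (1).

**Proposition 1.** *Suppose that the network has margin $\epsilon$, that $E_i[0]=E_i^{\max}/2$ for all $i$, and that $E^{\inf}>2R+R^2/\epsilon$. Choose*
$$\gamma_i=\frac{E_i^{\max}}2,\qquad\alpha=\beta=0,\qquad V=\frac{\epsilon(E^{\inf}-2R)-R^2}{2\Gamma}. \tag{11}$$
*Then the algorithm (7) satisfies (4) on every sample path. For i.i.d. states, (10) holds with $\tilde C/V=R^2/(2V)$, which is $O(1/E^{\inf})$ for fixed $\epsilon$, $R$ and $\Gamma$.*

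The proof is given in Appendix B.

## V. Conclusions

The cost bound for LOPN under i.i.d. inputs follows from weak duality and the size of its penalty terms, with no analysis of its individual decisions. Appendix C extends the bound to finite irreducible aperiodic Markov inputs. Feasibility is a separate property. It can fail for the original parameters, and it holds for the parameters (11) under the assumptions of Proposition 1.

## Appendix A: Proof of Theorem 1

Let $\pi$ be the distribution of $\omega[t]$. For $\mathbf u\in\mathbb R^N$, define
$$d(\mathbf u,\omega)=\min_{a\in\mathcal A(\omega)}\{\mathbf u\cdot\mathbf Z(a)+Vc(a)\},\qquad D(\mathbf u)=\int d(\mathbf u,\omega)\,\pi(\mathrm d\omega).$$
All expectations below are finite, since $c$ and $\mathbf Z$ are bounded and $\|\mathbf Q[t]\|\le\|\mathbf Q[0]\|+tR$.

**Step 1 (any feasible policy).** Fix $\mathbf u$ and a feasible policy with actions $a[t]$ and levels $\mathbf E[t]$. By (3),
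$$d(\mathbf u,\omega[t])\le\mathbf u\cdot(\mathbf E[t+1]-\mathbf E[t])+Vc(a[t]).$$
Taking expectations and averaging over $t<T$ gives
$$D(\mathbf u)\le\frac{\mathbf u\cdot\mathbb E\big[\mathbf E[T]-\mathbf E[0]\big]}{T}+\frac VT\sum_{t=0}^{T-1}\mathbb E[c(a[t])].$$
The first term on the right tends to zero by (4). Taking the lower limit in $T$ and then the infimum over policies, we obtain
$$D(\mathbf u)\le V\overline{f_{\min}}\qquad\text{for every }\mathbf u\in\mathbb R^N. \tag{12}$$

**Step 2 (one slot of LOPN).** At most one of the two indicators at each bus is nonzero, so the second line of (7) always lies in $[0,N\max(\alpha,\beta)]$. Comparing $\hat a[t]$ with a minimizer of the first line gives
$$\mathbf Q[t]\cdot\mathbf Z(\hat a[t])+Vc(\hat a[t])\le d(\mathbf Q[t],\omega[t])+N\max(\alpha,\beta).$$
Let $\Psi[t]=\frac12\|\mathbf Q[t]\|^2$. Expanding the square gives $\Psi[t+1]-\Psi[t]\le\mathbf Q[t]\cdot\mathbf Z(\hat a[t])+R^2/2$. Hence, on every sample path,
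$$\Psi[t+1]-\Psi[t]+Vc(\hat a[t])\le d(\mathbf Q[t],\omega[t])+\tilde C. \tag{13}$$

**Step 3 (summation).** The vector $\mathbf Q[t]$ is determined by the states before slot $t$, so it is independent of $\omega[t]$. By (12),
$$\mathbb E[d(\mathbf Q[t],\omega[t])]=\mathbb E[D(\mathbf Q[t])]\le V\overline{f_{\min}}.$$
Take expectations in (13), sum over $t<T$, and use $\Psi[T]\ge0$. This gives
$$\frac1T\sum_{t=0}^{T-1}\mathbb E[c(\hat a[t])]\le\overline{f_{\min}}+\frac{\tilde C}{V}+\frac{\Psi[0]}{VT},$$
and (10) follows as $T\to\infty$.

Finally, take the parameters (8), and let $E^{\sup}\to\infty$ with $E^{\inf}/E^{\sup}\to1$. Then $R$ and $\beta$ are fixed and $\alpha=o(E^{\sup})$, so $\tilde C=o(E^{\sup})$. Since $V/E^{\sup}$ tends to a positive constant, $\tilde C/V\to0$. □

## Appendix B: Proof of Proposition 1

We use the standard argument that bounds a queue under a Slater condition holding in every slot (compare [9, Theorem 2]). Put $r=E^{\inf}/2-R>0$, so that $V\Gamma=\epsilon r-R^2/2>0$. We show by induction that $\|\mathbf Q[t]\|\le r+R$, starting from $\mathbf Q[0]=0$.

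If $\|\mathbf Q[t]\|\le r$, then $\|\mathbf Q[t+1]\|\le r+R$ by the triangle inequality. Suppose instead that $\|\mathbf Q[t]\|>r$. Since $\mathbf Q[t]$ vanishes at buses without storage, the margin provides an action with $\mathbf Z(a)=-\epsilon\,\mathbf Q[t]/\|\mathbf Q[t]\|$. Comparing $\hat a[t]$ with this action in (7) gives
$$\mathbf Q[t]\cdot\mathbf Z(\hat a[t])\le-\epsilon r+V\Gamma=-R^2/2.$$
Expanding the square now yields $\|\mathbf Q[t+1]\|^2\le\|\mathbf Q[t]\|^2$, which completes the induction.

Thus $|\widehat E_i[t]-E_i^{\max}/2|\le E^{\inf}/2\le E_i^{\max}/2$ at every bus with storage, which is (4). The cost bound is Theorem 1 with $\alpha=\beta=0$. □

## Appendix C: The Cost Bound Under Markovian Dynamics

Let $\omega[t]$ be a finite irreducible aperiodic Markov chain with transition matrix $M$ and stationary distribution $\pi$. Define
$$\delta_k=\max_\omega\sum_{\omega'}|M^k(\omega,\omega')-\pi(\omega')|,\qquad\tau=\sum_{k\ge1}\delta_k.$$
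The convergence theorem for such chains [10, Theorem 4.9] states that $\delta_k\le K\rho^k$ for some $K<\infty$ and $\rho\in(0,1)$. Hence $\tau$ is finite, and it depends only on the chain.

**Theorem 2.** *For such a chain with any initial distribution, and for any $\boldsymbol\gamma$, any $\alpha,\beta\ge0$ and any $V>0$, the algorithm (7) satisfies*
$$\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E[c(\hat a[t])]\le\overline{f_{\min}}+\frac{\tilde C+\tau R^2}{V}\le\overline{f_{\min}}+(1+2\tau)\frac{\tilde C}{V}.$$

The gap again vanishes in the regime of Theorem 1. This gives part 2 of [1, Theorem 2], for which [1] refers to the multi-slot drift method of [6]. We instead use a series form of the Poisson equation argument from stochastic approximation [11].

*Proof.* Define $d$ and $D$ as in Appendix A, using the stationary distribution $\pi$, and put $e(\mathbf u,\omega)=d(\mathbf u,\omega)-D(\mathbf u)$. For fixed $\mathbf u$ we have $\mathbb E[e(\mathbf u,\omega[t])]\to0$, so Step 1 still gives (12). Inequality (13) holds on every sample path. Only Step 3 changes.

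Since $d(\cdot,\omega)$ is a minimum of $R$-Lipschitz functions, the function
$$\varphi_s(\omega)=d(\mathbf Q[s+1],\omega)-d(\mathbf Q[s],\omega)$$
satisfies $|\varphi_s|\le R^2$. It is determined by $\omega[0],\dots,\omega[s]$. For $s<t$, conditioning on these states gives
$$\begin{aligned}
&\mathbb E\big[e(\mathbf Q[s+1],\omega[t])-e(\mathbf Q[s],\omega[t])\big]\\
&\qquad=\mathbb E\Big[\sum_\omega\big(M^{t-s}(\omega[s],\omega)-\pi(\omega)\big)\varphi_s(\omega)\Big]\le R^2\delta_{t-s}.
\end{aligned}$$
Summing over $s=0,\dots,t-1$ and using (12), we obtain
$$\mathbb E[d(\mathbf Q[t],\omega[t])]\le V\overline{f_{\min}}+\tau R^2+\mathbb E[e(\mathbf Q[0],\omega[t])].$$
The last term tends to zero because $\mathbf Q[0]$ is fixed. Averaging (13) as in Step 3 proves the first inequality of the theorem. The second follows from $R^2\le2\tilde C$. □
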